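\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\VVV}{\mathcal{V}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}

\title{Asymptotically conditionally valid predictive distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper shows that, for IID observations, no universally consistent method of probability forecasting is conditionally valid for every distribution, even in the limit. It also determines all classes of distributions on which consistency and asymptotic conditional validity can be combined. The criterion is the estimability of one number, the probability that two responses with the same predictor are tied.
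\end{abstract}

\section{Introduction}

A method of prediction is conditionally valid if its error probabilities are right for each value of the test predictor, and not only on average. Vovk \cite{Vovk:2012} and Lei and Wasserman \cite{LW} showed that, when the observations are only known to be IID and the predictors are continuous, this property is available in finite samples only in a trivial form (see also \cite{BCRT,TBR}). Lei and Wasserman therefore asked for conditional validity in the limit, and established it under smoothness assumptions. Asymptotic conditional validity has since become a standard goal in conformal prediction: see, e.g., \cite{SC,CWZ,ISS}, the book \cite{ABB}, and the recent papers \cite{QYY,Tran}. These results rely on regularity assumptions, typically including continuity of the conditional distribution of the response or of a score.

Can the assumptions be dropped? As far as we know, this question has been open. The finite-sample impossibility theorems do not answer it, because their unfavourable distribution changes with the sample size. There are also reasons to expect a positive answer. Stone \cite{Stone} showed that conditional distributions can be learned without any regularity. Vovk \cite{Vovk:2017} showed that this can be done by a conformal predictive system, whose unconditional error probabilities are exactly right for every sample size.

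We prove that the answer is negative. For every universally consistent method there is one fixed distribution under which, along a sequence of sample sizes, the conditional probability of error concentrates at 0 and 1 (Theorem~\ref{thm:failure}). Giving up a constant factor in efficiency does not help: prediction sets that are asymptotically conditionally valid for all distributions exceed the optimal length by arbitrarily large factors in some very regular regression models (Theorem~\ref{thm:length}).

Our main result (Theorem~\ref{thm:main}) replaces sufficient conditions by one that is necessary and sufficient. Let $\kappa(P)$ be the probability that two responses, drawn independently given the same predictor, coincide. Let $\CCC$ and $\VVV$ be any two classes of distributions. A method that is consistent on $\CCC$ and asymptotically conditionally valid on $\VVV$ exists if and only if some estimator asymptotically does not overestimate $\kappa$ on $\CCC$ and does not underestimate it on $\VVV$. In that case the method can be chosen to be a conformal predictive system.

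The construction rests on the key idea of \cite{Vovk:2017}, which is to take as conformity score the rank of a response within its histogram cell, with ties broken at random. We use the estimate of $\kappa$ to decide how close two responses must be to count as tied. A data-dependent choice of this kind would normally destroy the monotonicity of a conformal predictive distribution. With ranks it does not, since each cell contributes the same set of scores however its responses are ordered.

Several other ingredients are borrowed. Breaking ties by added noise is classical (see, e.g., \cite{MSS}), and so is tuning each half of the data on the other half \cite{Schick}. The role of randomization in conditional calibration was emphasized by Zhao et al.\ \cite{ZME}. In the negative results, noise is imitated by a random function of the predictor, as in the finite-sample lower bounds of \cite[Section~5.2]{VGS} and \cite{Barber,MC}. We repeat the imitation at infinitely many scales, in the spirit of Devroye and Gy\"orfi's proof \cite{DG} that distributions cannot be learned universally in total variation.

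Sections~\ref{sec:PD} and~\ref{sec:CV} contain the definitions. The two negative results are stated in Section~\ref{sec:limits}. They share a construction, described in Section~\ref{sec:imitation}, and are proved in Sections~\ref{sec:proof-failure} and~\ref{sec:proof-length}. The main result is stated in Section~\ref{sec:main}, the conformal predictive system behind it is defined in Section~\ref{sec:jitter}, and the proof is given in Section~\ref{sec:proof-main}. Section~\ref{sec:conclusion} lists open questions.

\begin{remark}
  All limits in this paper are taken for a fixed distribution, and no uniformity over a class is required or claimed. Conditional validity is required in probability over the test predictor. This is weaker than the uniformity in the predictor required in \cite{LW}, so our negative results also apply to that notion.
\end{remark}

\section{Randomized and conformal predictive distributions}
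\label{sec:PD}

Our setting follows \cite{Vovk:2017}. The \emph{predictor space} $\mathbf{X}$ is standard Borel, and $P$ is a probability measure on $\mathbf{Z}:=\mathbf{X}\times\R$. The training observations $z_i=(x_i,y_i)$, $i=1,2,\ldots$, and the test observation $(x,y)$ are drawn from $P$. The random numbers $\theta_1,\theta_2,\ldots,\theta,\tau$ are uniform on $[0,1]$. All of these are independent. We keep the same test observation for all sample sizes $n$. The conditional distribution of the response $y$ given $x$ is denoted $P_x$, and its distribution function $F_x$. We write $o_P(1)$ for a term tending to 0 in probability.

\begin{definition}
  A \emph{forecasting system} assigns to each $n$ a measurable $[0,1]$-valued function $Q_n(t)$ of $(z_1,\theta_1),\ldots,(z_n,\theta_n)$, $x$, $\theta$, $\tau$, and a postulated response $t\in\R$, which is increasing (in the wide sense) in $t$. Its \emph{p-value} is $p_n:=Q_n(y)$.
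\end{definition}

\begin{definition}
  Let $\delta\ge0$. A forecasting system is \emph{$\delta$-consistent} for $P$ if, for each $\eta>0$, the probability of the event
  \begin{equation}\label{eq:consistent}
    \forall t\in\R:\quad
    F_x(t-\delta-\eta)-\eta\le Q_n(t)\le F_x(t+\delta+\eta)+\eta
  \end{equation}
  tends to 1. It is \emph{consistent} for $P$ if it is 0-consistent, and \emph{universally consistent} if it is consistent for all $P$.
\end{definition}

The definition in \cite{Vovk:2017} is that $\int f\,\dd Q_n-\int f\,\dd P_x=o_P(1)$ for all bounded continuous $f$. The two are equivalent. To see this, take a countable convergence-determining set of $f$ containing $f=1$, pass to almost surely convergent subsequences, and recall that the L\'evy distance metrizes weak convergence.

\begin{definition}
  Put $(x_{n+1},y_{n+1},\theta_{n+1}):=(x,t,\theta)$. A \emph{randomized conformity measure} is a measurable rule that computes a real \emph{score} $\alpha_i$, for $i=1,\ldots,n+1$, from the triple $(x_i,y_i,\theta_i)$ and the multiset of the other $n$ triples. The function
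  \begin{equation}\label{eq:conformal}
    Q_n(t):=
    \frac{\left|\{i:\alpha_i<\alpha_{n+1}\}\right|+\tau\left|\{i:\alpha_i=\alpha_{n+1}\}\right|}{n+1}
  \end{equation}
  is a \emph{conformal predictive system} provided it is always increasing in $t$, tends to 0 as $t\to-\infty$ when $\tau=0$, and tends to 1 as $t\to\infty$ when $\tau=1$.
\end{definition}

The p-value of a conformal predictive system is exactly uniform on $[0,1]$ for all $n$ and $P$. In the online protocol, successive p-values are moreover independent \cite[Theorem~8.1]{VGS}.

\section{Conditionally valid predictive distributions}
\label{sec:CV}

At significance level $\epsilon$, a forecasting system gives the one-sided prediction set $\{t:Q_n(t)>\epsilon\}$, which makes an error when $p_n\le\epsilon$. We use a weak notion of asymptotic conditional validity for negative results and a strong one for positive results. Let $\FFF_n$ be the $\sigma$-algebra generated by $(z_1,\theta_1),\ldots,(z_n,\theta_n)$ and $x$.

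\begin{definition}
  A forecasting system is \emph{weakly conditionally valid} for $P$ if
  \[
    \bigl(\Prob(p_n\le\epsilon\mid x)-\epsilon\bigr)^+=o_P(1)
    \qquad\text{for each }\epsilon\in(0,1).
  \]
  It is \emph{strongly conditionally valid} for $P$ if
  \[
    \sup_{\epsilon\in[0,1]}\left|\Prob(p_n\le\epsilon\mid\FFF_n)-\epsilon\right|=o_P(1).
  \]
\end{definition}

The strong property implies the weak one by Jensen's inequality. It gives the right limiting conditional coverage to all intervals $\{t:\epsilon_1<Q_n(t)\le\epsilon_2\}$.

For a forecaster who knows $P$ there is no conflict between consistency and conditional validity. Indeed, if $\zeta$ is an independent uniform random number, the \emph{ideal p-value}
\begin{equation}\label{eq:ideal}
  u:=F_x(y-)+\zeta P_x(\{y\})
\end{equation}
is uniform on $[0,1]$ given $x$ (see, e.g., \cite{Ruschendorf}).

\begin{example}\label{ex:diagonal}
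  Let $x$ be uniform on $[0,1]$ and $y=x$. Up to $o_P(1)$, the p-value of the histogram system of \cite{Vovk:2017} is the relative rank of $y$ among the training responses in the cell of $x$. Here this is, again up to $o_P(1)$, the relative position of $x$ in its cell. An error at level $\epsilon$ is therefore almost certain in the leftmost fraction $\epsilon$ of the cell, and almost impossible elsewhere.
\end{example}

In Example~\ref{ex:diagonal} the responses in a cell are all different, but they approximate a single atom of $P_x$ and ought to be treated as tied. The following quantity measures how much of this there is.

\begin{definition}
  Let $y$ and $y'$ be drawn independently from $P_x$ given $x$. The \emph{tie probability} of $P$ is
  \[
    \kappa(P):=\Prob(y=y')=\Expect P_x(\{y\}).
  \]
\end{definition}

Thus $\kappa(P)=0$ means that almost all $F_x$ are continuous, and $\kappa(P)=1$ means that $y$ is a function of $x$.

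\section{Limits of universal conditional validity}
\label{sec:limits}

In Sections~\ref{sec:limits}--\ref{sec:proof-length} we take $\mathbf{X}=[0,1]$. Fix any probability density $\phi$ vanishing outside $[-1,1]$, let $\Phi$ be its distribution function, and set $S:=\{v:\phi(v)>0\}$. For $g\in C[0,1]$ and $\sigma\ge0$, let $P_{g,\sigma}$ be the distribution of
\[
  (x,\;g(x)+\sigma\xi),
\]
where $x$ is uniform and $\xi$ is independent of $x$ with density $\phi$. We call $P_{g,0}$ a \emph{noiseless model}. We call $P_{g,\sigma}$ a \emph{regular model} if $\sigma>0$ and $g$ is piecewise linear (with finitely many pieces).

\begin{theorem}\label{thm:failure}
  Suppose a forecasting system is consistent for all regular models. Then there are a noiseless model, sample sizes $n_1<n_2<\cdots$, and measurable functions $h_k:[0,1]\to[0,1]$ such that, under this model, $h_k(x)$ is asymptotically uniform on $[0,1]$ and
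  \[
    p_{n_k}=h_k(x)+o_P(1)\qquad(k\to\infty).
  \]
  Consequently, for each $\epsilon\in(0,1)$, $\Prob(p_{n_k}\le\epsilon\mid x)$ converges in law to the Bernoulli distribution with parameter $\epsilon$. In particular, no universally consistent forecasting system is weakly conditionally valid for all $P$.
\end{theorem}

The second result concerns one significance level and arbitrary prediction sets. A \emph{set predictor} outputs a set $\Gamma_n\subseteq\R$ depending on the $n$ training observations, the test predictor, and random numbers. The indicator of $t\in\Gamma_n$ is required to be jointly measurable.

\begin{theorem}\label{thm:length}
  Let $\epsilon\in(0,1)$. Suppose a set predictor satisfies
  \begin{equation}\label{eq:set-valid}
    \bigl(\Prob(y\notin\Gamma_n\mid x)-\epsilon\bigr)^+=o_P(1)
  \end{equation}
  under every noiseless model. Then for each $\gamma>0$ there is a regular model $P_{g,\sigma}$ under which, for all large $n$,
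  \begin{equation}\label{eq:length}
    \Expect\Leb(\Gamma_n)\ge(1-\epsilon-\gamma)\,\sigma\Leb(S).
  \end{equation}
\end{theorem}

With $\gamma=0$, the right-hand side of \eqref{eq:length} is the expected length for the trivial rule that outputs all of $g(x)+\sigma S$ with probability $1-\epsilon$ and the empty set otherwise. We may choose a smooth $\phi$ with $S=(-1,1)$ that puts mass $1-\epsilon$ on an arbitrarily short interval. Hence a set predictor satisfying \eqref{eq:set-valid} for all $P$ is not within any constant factor of the optimal limiting length, even on Lipschitz regression with smooth homoscedastic noise.

\section{Noiseless imitations of regular models}
\label{sec:imitation}

The following lemma produces one random noiseless model that looks like a regular model at infinitely many sample sizes. The sets $B_k$ let us choose those sample sizes after seeing the regular models.

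\begin{lemma}\label{lem:imitation}
  Let $B_1,B_2,\ldots$ be Borel subsets of $C[0,1]\times(0,\infty)\times\{1,2,\ldots\}$. Suppose that, for each $k$ and each regular model $P_{g,\sigma}$, there are infinitely many $n$ with $(g,\sigma,n)\in B_k$. Then there are random triples $(g_k,\sigma_k,n_k)\in B_k$, with $n_1<n_2<\cdots$, and a random $g_\infty\in C[0,1]$ such that
  \begin{equation}\label{eq:imitation}
    d\Bigl(\Expect\bigl(P_{g_\infty,0}^{\,n_k+1}\mid\HHH_k\bigr),\;P_{g_k,\sigma_k}^{\,n_k+1}\Bigr)\le2^{1-k}
  \end{equation}
  for all $k$. Here $\HHH_k$ is generated by the first $k$ triples and $d(\mu,\nu):=\sup_E|\mu(E)-\nu(E)|$.
\end{lemma}

\begin{proof}
  Start from $g_1:=0$, $\sigma_1:=1$, and $n_0:=0$. Given $g_k$ and $\sigma_k$, let $n_k$ be the least $n>n_{k-1}$ with $(g_k,\sigma_k,n)\in B_k$, and put $N:=n_k+1$. We make two choices that depend only on $k$ and $N$.
  \begin{itemize}
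  \item
    Choose finitely many disjoint closed subintervals of $[0,1]$ such that $N$ independent uniform predictors fall into $N$ different subintervals with probability at least $1-2^{-k-1}$. It suffices that they be short and have total length close to 1.
  \item
    Choose $\lambda\in(0,1/2]$ such that the distance $d$ between the distributions of $\xi$ and $\xi+\lambda\xi'$ is at most $2^{-k-1}/N$, where $\xi'$ is an independent copy of $\xi$. This is possible because translations of $\phi$ are continuous in $L^1$.
  \end{itemize}
  Let $G_k$ be constant on each subinterval, its values being fresh independent copies of $\xi$. Extend it linearly across the gaps and by constants to the ends of $[0,1]$, so that $|G_k|\le1$. Set
  \[
    g_{k+1}:=g_k+\sigma_kG_k,\qquad\sigma_{k+1}:=\lambda\sigma_k.
  \]
  Each $g_k$ is piecewise linear. Since $\sigma_k\le2^{1-k}$, the $g_k$ converge uniformly to a continuous $g_\infty$.

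  Condition on $\HHH_k$, draw $G_k$, and then draw $N$ observations from $P_{g_{k+1},\sigma_{k+1}}$. Given predictors that lie in different subintervals, the variables $(y_i-g_k(x_i))/\sigma_k$ are independent copies of $\xi+\lambda\xi'$. Therefore
  \[
    d\Bigl(\Expect\bigl(P_{g_{k+1},\sigma_{k+1}}^{\,n_k+1}\mid\HHH_k\bigr),\;P_{g_k,\sigma_k}^{\,n_k+1}\Bigr)\le2^{-k}.
  \]
  The sample sizes increase with $k$, and neither discarding observations nor averaging increases $d$. So the triangle inequality gives, for all $j>k$,
  \[
    d\Bigl(\Expect\bigl(P_{g_j,\sigma_j}^{\,n_k+1}\mid\HHH_k\bigr),\;P_{g_k,\sigma_k}^{\,n_k+1}\Bigr)\le2^{1-k}.
  \]
  As $j\to\infty$, $P_{g_j,\sigma_j}\to P_{g_\infty,0}$ weakly for every outcome. By dominated convergence, the mixtures in the last display converge weakly to the mixture in \eqref{eq:imitation}. The claim follows since $d$ is lower semicontinuous under weak convergence.
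\end{proof}

The sets $B_k$ used below are Borel, as they are defined by expectations of jointly measurable functions under the Markov kernel $(g,\sigma)\mapsto P_{g,\sigma}^{\,n+1}$.

\section{Proof of Theorem~\ref{thm:failure}}
\label{sec:proof-failure}

Under a regular model, $F_x(t)=\Phi((t-g(x))/\sigma)$ is continuous, and so \eqref{eq:consistent} with $\delta=0$ gives $\Expect|p_n-F_x(y)|\to0$. We can therefore apply Lemma~\ref{lem:imitation} with $B_k$ the set of $(g,\sigma,n)$ for which this expectation is at most $2^{-k}$. Put
\[
  h_k(x):=\Phi\left(\frac{g_\infty(x)-g_k(x)}{\sigma_k}\right),
  \qquad
  A_k(t):=\Leb\{x:h_k(x)\le t\}.
\]
Let $D_k$ be the expectation of $|p_{n_k}-h_k(x)|$ under $P_{g_\infty,0}$. Both $D_k$ and $A_k(t)$ are functions of the outcome of the construction in the lemma, and the expectations below are over that outcome.

Applying \eqref{eq:imitation} to the $[0,1]$-valued statistic $|p_{n_k}-\Phi((y-g_k(x))/\sigma_k)|$ gives
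\[
  \Expect D_k\le2^{-k}+2^{1-k}.
\]
Next fix $t\in[0,1]$ and consider the event $\Phi((y_i-g_k(x_i))/\sigma_k)\le t$. Under $P_{g_k,\sigma_k}$ it holds for one given observation with probability $t$, and for two given observations with probability $t^2$. Under $P_{g_\infty,0}$ these probabilities are $A_k(t)$ and $A_k(t)^2$. By \eqref{eq:imitation},
\[
  \Expect(A_k(t)-t)^2
  \le\left|\Expect A_k(t)^2-t^2\right|+2\left|\Expect A_k(t)-t\right|
  \le3\cdot2^{1-k}.
\]
Both bounds are summable in $k$. So for almost every outcome, $D_k\to0$ and $A_k(t)\to t$ for all rational $t\in[0,1]$. Any such outcome proves the first statement.

For this outcome the limiting distribution of $h_k(x)$ has no atom at $\epsilon$. Hence the indicators of $p_{n_k}\le\epsilon$ and of $h_k(x)\le\epsilon$ differ with probability tending to 0. Taking conditional expectations given $x$ proves the remaining statements.

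\section{Proof of Theorem~\ref{thm:length}}
\label{sec:proof-length}

Suppose the conclusion fails for some $\gamma$; necessarily $\gamma<1-\epsilon$. Let $B$ be the set of $(g,\sigma,n)$ violating \eqref{eq:length}. Then Lemma~\ref{lem:imitation} applies with all $B_k$ equal to $B$.

For $(g,\sigma,n)\in B$, let $q(x,t)$ be the probability that $t\in\Gamma_n$ when the test predictor is $x$ and the training data come from $P_{g,\sigma}$. Put
\[
  E:=\{(x,t):q(x,t)\le1-\epsilon-\gamma/2\}.
\]
By Fubini's theorem, the mean of $q(x,g(x)+\sigma v)$ over $(x,v)$ uniform in $[0,1]\times S$ is less than $1-\epsilon-\gamma$. So $(x,g(x)+\sigma v)\in E$ with probability at least $\gamma/2$ under this uniform distribution. That distribution is absolutely continuous with respect to the distribution of $(x,\xi)$. It follows that $P_{g,\sigma}(E)\ge c$ for a constant $c>0$ depending only on $\gamma$ and $\phi$.

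Consider the statistic
\[
  W:=1_E(x,y)\left(1_{\{y\notin\Gamma_n\}}-\epsilon\right)\in[-\epsilon,1-\epsilon].
\]
Under $P_{g,\sigma}$ its mean is $\Expect\bigl(1_E(x,y)(1-q(x,y)-\epsilon)\bigr)\ge c\gamma/2$. Under a noiseless model $P_{f,0}$, the factor $1_E(x,y)$ is a function of $x$. The mean of $W$ is then at most
\[
  R_n(f):=\Expect\bigl(\Prob(y\notin\Gamma_n\mid x)-\epsilon\bigr)^+,
\]
computed under $P_{f,0}$. Now \eqref{eq:imitation} gives
\[
  \Expect R_{n_k}(g_\infty)\ge c\gamma/2-2^{1-k}.
\]
But $R_n(f)\to0$ for every continuous $f$ by \eqref{eq:set-valid}, and $n_k\ge k$. So the left-hand side tends to 0 by dominated convergence, a contradiction.

\section{Conditionally valid conformal predictive systems}
\label{sec:main}

We return to an arbitrary standard Borel $\mathbf{X}$. An \emph{estimator} is a sequence of measurable functions $\hat\kappa_n:\mathbf{Z}^n\to[0,1]$, $n\ge0$.

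\begin{theorem}\label{thm:main}
  Let $\CCC$ and $\VVV$ be any sets of probability measures on $\mathbf{Z}$, and let $\delta>0$. The following statements are equivalent.
  \begin{itemize}
  \item[(a)]
    Some forecasting system is consistent for all $P\in\CCC$ and weakly conditionally valid for all $P\in\VVV$.
  \item[(b)]
    Some estimator satisfies
    \begin{align*}
      \hat\kappa_n&\le\kappa(P)+o_P(1)\quad\text{for all }P\in\CCC,\\
      \hat\kappa_n&\ge\kappa(P)-o_P(1)\quad\text{for all }P\in\VVV.
    \end{align*}
  \item[(c)]
    Some conformal predictive system is consistent for all $P\in\CCC$, strongly conditionally valid for all $P\in\VVV$, and $\delta$-consistent for every $P$.
  \end{itemize}
\end{theorem}

Taking $\CCC=\VVV$, we see that consistency and conditional validity can be combined on a class exactly when the tie probability can be estimated consistently on it. Exact small-sample validity then comes at no extra cost.

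\begin{example}\label{ex:constant}
  The estimator $\hat\kappa_n:=0$ gives a universally consistent system that is strongly conditionally valid whenever the $F_x$ are continuous. This is the familiar case, which can also be deduced directly from universal consistency. The estimator $\hat\kappa_n:=1$ gives a system that is strongly conditionally valid and $\delta$-consistent for every $P$, and consistent whenever $y$ is a measurable function of $x$. So the conflict in Theorem~\ref{thm:failure} disappears if any fixed additive error $\delta>0$ is tolerated. Notice also that the two properties can be combined on the regular models, and on the noiseless models, but not on their union.
\end{example}

Less obvious applications are given in Examples~\ref{ex:Holder} and~\ref{ex:density}.

\section{Jittered histogram conformal predictive systems}
\label{sec:jitter}

Fix nested finite measurable partitions $\PPP_n$ of $\mathbf{X}$ that together generate its $\sigma$-algebra and satisfy $|\PPP_n|\le\sqrt n$. Let $\PPP_n(x)$ be the cell containing $x$. Let $P_{n,x}$ be the distribution of the response given that the predictor lies in $\PPP_n(x)$, and $F_{n,x}$ its distribution function. L\'evy's martingale convergence theorem, applied to $F_{n,x}(t)$ for rational $t$, shows that
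\begin{equation}\label{eq:Levy}
  P_{n,x}\to P_x\quad\text{weakly, for almost all }x.
\end{equation}

We will use a consequence of the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Massart}. If $\hat F$ is the empirical distribution function of $N\ge0$ independent draws from $F$ (and $\hat F:=0$ if $N=0$), then
\begin{equation}\label{eq:DKW}
  \Expect\sup_t|\hat F(t)-F(t)|\le2/\sqrt{N+1}.
\end{equation}

The probability of a near-tie within a cell is
\[
  T_n(r):=\Expect P_{n,x}([y-r,y+r]),\qquad r\ge0.
\]
We estimate it from $M$ observations by
\begin{equation}\label{eq:T-hat}
  \hat T(r):=\frac1M\sum_{i=1}^M
  \frac{\left|\{j\ne i:x_j\in\PPP_n(x_i),\ |y_j-y_i|\le r\}\right|}{\left|\{j\ne i:x_j\in\PPP_n(x_i)\}\right|},
\end{equation}
where $0/0:=0$. Set $\omega(r):=\Prob(0<|y-y'|\le r)$, with $y'$ as in the definition of $\kappa$. Clearly $\omega(r)\to0$ as $r\to0$.

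\begin{lemma}\label{lem:ties}
  For every $P$ and every fixed $r>0$,
  \begin{equation}\label{eq:T-limits}
    \kappa(P)\le\liminf_{n}T_n(r)\le\limsup_{n}T_n(r)\le\kappa(P)+\omega(r).
  \end{equation}
  If $M\ge n/4$, then $\Expect\sup_r|\hat T(r)-T_n(r)|\le8n^{-1/4}$.
\end{lemma}

\begin{proof}
  Inequalities \eqref{eq:T-limits} follow from \eqref{eq:Levy}, the portmanteau theorem applied to $(y-r,y+r)$ and $[y-r,y+r]$, and Fatou's lemma.

  Let $N_i$ be the $i$th denominator in \eqref{eq:T-hat}. The sum $\sum_i1/(N_i+1)$ is the number of occupied cells, so $\Expect(1/(N_i+1))\le\sqrt n/M\le4/\sqrt n$. Given $z_i$ and $N_i$, the $i$th fraction is the empirical distribution function of $N_i$ independent draws from the distribution function $r\mapsto P_{n,x_i}([y_i-r,y_i+r])$. By \eqref{eq:DKW} and Jensen's inequality, replacing the fractions by these functions causes an expected uniform error of at most $4n^{-1/4}$.

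  Now draw $y_i^*\sim P_{n,x_i}$ independently given the data. The average of the $M$ functions is the conditional expectation, given the data, of the empirical distribution function of the $|y_i^*-y_i|$. These variables are IID with distribution function $T_n$. So the remaining expected uniform error is at most $2/\sqrt{M+1}\le4n^{-1/4}$.
\end{proof}

Fix $\delta>0$ and an estimator that is a symmetric function of the observations. Split each random number $\theta_i$ into $s_i:=1_{\{\theta_i\ge1/2\}}$ and $\zeta_i:=2\theta_i-s_i$. These are independent, a fair bit and a uniform random number.

\begin{definition}\label{def:jitter}
  The \emph{jittered histogram conformity measure} computes the scores of $(x_i,y_i,\theta_i)$, $i=1,\ldots,n+1$, as follows.
  \begin{enumerate}
  \item
    Divide the observations into two \emph{folds} according to $s_i$. A \emph{group} is a non-empty set consisting of all observations with a given fold and a given cell of $\PPP_n$.
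  \item
    For $s\in\{0,1\}$, compute the estimate $\hat\kappa^{(s)}$ and the function $\hat T^{(s)}$ of \eqref{eq:T-hat} from fold $s$ alone. Set
    \begin{equation}\label{eq:r}
      r_s:=\min\left\{r\in\left\{\tfrac1n,\tfrac2n,\ldots,1\right\}:\hat T^{(s)}(r)+r\ge\hat\kappa^{(s)}\right\},
      \qquad b_s:=\delta\sqrt{r_s}.
    \end{equation}
    The value $r=1$ always qualifies.
  \item
    Jitter each response by the width computed from the other fold: $\tilde y_i:=y_i+b_{1-s_i}\zeta_i$.
  \item
    In a group of size $k\ge2$, assign the scores $0,\frac1{k-1},\ldots,1$ in the increasing lexicographic order of $(\tilde y_i,\theta_i)$. In a group of size 1, set $\alpha_i:=1_{\{y_i\ge0\}}$.
  \end{enumerate}
  On the null event that two of the $\theta_i$ coincide, set $\alpha_i:=y_i$ for all $i$ instead.
\end{definition}

Informally, $r_s$ is the smallest distance at which we see as many near-ties as the estimator says there should be. When $r_s$ is small, the width $b_s$ is also small but much larger than $r_s$, so that these near-ties are put in random order.

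The scores are invariant under reordering of the observations, so Definition~\ref{def:jitter} gives a randomized conformity measure. The postulated response affects the width used in the other fold, and can move individual scores there in either direction. The next lemma shows that this is harmless.

\begin{lemma}\label{lem:CPS}
  The function \eqref{eq:conformal} corresponding to the jittered histogram conformity measure is a conformal predictive system. When the $\theta_i$ are distinct, $|Q_n(t)-\alpha_{n+1}|\le2/\sqrt n$ for all $t$.
\end{lemma}

\begin{proof}
  If two $\theta_i$ coincide, monotonicity and the limits are obvious. Otherwise, vary $t$ and keep everything else fixed. The groups do not change. Neither does the width used in the fold of the test observation. Hence $\alpha_{n+1}$ increases with $t$, and it equals 0 for small $t$ and 1 for large $t$.

  The multiset of scores in a group of size $k\ge2$ depends only on $k$, and the score of a training observation that forms a group by itself does not depend on $t$. So the multiset of all $n+1$ scores is fixed if the test observation is not alone in its group, and the multiset of the $n$ training scores is fixed if it is alone. In both cases \eqref{eq:conformal} is an increasing function of $\alpha_{n+1}$. It has the required limits because all scores lie in $[0,1]$.

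  Finally, let $a\in[0,1]$. In a group of size $k$, the number of scores less than $a$ and the number of scores at most $a$ both lie in $[ak-1,ak+1]$. Summing over the at most $2\sqrt n$ groups, with $a:=\alpha_{n+1}$, gives the bound.
\end{proof}

Lemma~\ref{lem:ties} also supplies estimators for Theorem~\ref{thm:main}. In the next two examples $\hat T$ is computed from all $n$ observations.

\begin{example}\label{ex:Holder}
  Let $\mathbf{X}=[0,1]^d$, and let $\PPP_n$ consist of dyadic cubes with sides of order $n^{-1/(2d)}$. Let $\VVV$ consist of those $P$ for which there are H\"older functions $g_1,g_2,\ldots$, with any exponents and constants, such that all atoms of $P_x$ are among $g_1(x),g_2(x),\ldots$ almost surely. Nothing is assumed about the masses of the atoms or the continuous part of $P_x$. This covers discrete and zero-inflated responses, and responses capped at an unknown H\"older threshold. Then one universally consistent conformal predictive system is strongly conditionally valid on all of $\VVV$.

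  Indeed, take $\hat\kappa_n:=\hat T(1/\ln n)$ for $n\ge2$. By Lemma~\ref{lem:ties} and the monotonicity of $T_n$, we have $\hat\kappa_n\le\kappa(P)+o_P(1)$ for all $P$. For $P\in\VVV$, let $q_j(x)$ be the probability, given $x$, that $j$ is the first index with $y=g_j(x)$. Then $\kappa(P)=\sum_j\Expect q_j(x)^2$. For fixed $J$ and large $n$, each of $g_1,\ldots,g_J$ oscillates by less than $1/\ln n$ on each cell, and so
  \[
    T_n(1/\ln n)\ge\sum_{j\le J}\Expect\Bigl(\Expect\bigl(q_j(x)\mid\PPP_n(x)\bigr)^2\Bigr)\to\sum_{j\le J}\Expect q_j(x)^2.
  \]
  Letting $J\to\infty$ gives $\hat\kappa_n\ge\kappa(P)-o_P(1)$.
\end{example}

\begin{example}\label{ex:density}
  For each constant $L>0$, there is a conformal predictive system that is strongly conditionally valid for every $P$ and consistent whenever the $P_x$ have densities bounded by $L$. Indeed, let $\hat\kappa_n:=1$ if $\hat T(r)>2Lr+n^{-1/8}$ for some $r$, and $\hat\kappa_n:=0$ otherwise. If the densities are bounded by $L$, then $T_n(r)\le2Lr$, and Lemma~\ref{lem:ties} gives $\Prob(\hat\kappa_n=0)\to1$. If $\kappa(P)>0$, the same lemma with $r:=\kappa(P)/(4L)$ gives $\Prob(\hat\kappa_n=1)\to1$. Theorem~\ref{thm:failure}, applied with a bounded $\phi$, shows that for $\mathbf{X}=[0,1]$ no single system works for all $L$.
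\end{example}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

It is clear that (c) implies (a). We abbreviate $\kappa(P)$ to $\kappa$.

\subsection*{From (a) to (b)}

The idea is that a consistent system cannot place the p-value much above $F_x(y)$, whereas a conditionally valid one must sometimes reach that high. The largest of many replicated p-values therefore estimates
\begin{equation}\label{eq:half}
  \Expect F_x(y)=\Prob(y'\le y)=(1+\kappa)/2.
\end{equation}

Run the forecasting system $m$ times on the same test observation $(x,y)$, each time with fresh training data of size $n$ and fresh random numbers. Let $p_n^1,\ldots,p_n^m$ be the p-values, which are IID given $(x,y)$, and set
\[
  a_{n,m}:=2\Expect\max_{j\le m}p_n^j-1.
\]

\begin{lemma}\label{lem:replicas}
  Fix $m$. If the system is consistent for $P$, then $\limsup_na_{n,m}\le\kappa$. If it is weakly conditionally valid for $P$, then $\liminf_na_{n,m}\ge\kappa-4/\sqrt m$.
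\end{lemma}

\begin{proof}
  Under consistency, for each $\eta>0$ we have $\max_jp_n^j\le F_x(y+\eta)+\eta$ with probability tending to 1. Take expectations, let $n\to\infty$ and then $\eta\to0$, and use \eqref{eq:half}.

  Now assume weak conditional validity, and put
  \[
    \Delta_n(x):=\sup_{t\in[0,1]}\bigl(\Prob(p_n\le t\mid x)-t\bigr).
  \]
  By monotonicity, this supremum exceeds the maximum over $t\in\{1/k,\ldots,1\}$ by at most $1/k$. Hence $\Expect\Delta_n(x)\to0$. The claim is trivial for $m=1$, so let $\eta:=1/\sqrt m<1$. Define
  \[
    v(x,y):=\min\{t\in[0,1]:\Prob(p_n\le t\mid x,y)\ge1-\eta\}.
  \]
  Given $(x,y)$, all $m$ p-values are less than $v(x,y)$ with probability at most $(1-\eta)^m\le1/(m\eta)=\eta$. Therefore
  \begin{equation}\label{eq:max}
    \Expect\max_jp_n^j\ge\Expect v(x,y)-\eta.
  \end{equation}
  Let $H_x$ be the distribution function of $v(x,y)$ given $x$. For $t\in[0,1]$,
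  \[
    (1-\eta)H_x(t)\le\Prob(p_n\le t\mid x)\le t+\Delta_n(x).
  \]
  Substituting $t:=v(x,y)$ gives $v(x,y)\ge H_x(v(x,y))-\eta-\Delta_n(x)$. Tied responses have equal values of $v$, so by symmetry
  \[
    \Expect H_x(v(x,y))=\Prob\bigl(v(x,y')\le v(x,y)\bigr)\ge(1+\kappa)/2.
  \]
  Together with \eqref{eq:max} this yields $a_{n,m}\ge\kappa-4\eta-2\Expect\Delta_n(x)$.
\end{proof}

Given $\ell\ge2$ observations, let $n$ be the largest integer with $n(n^2+1)\le\ell$. Form $n$ disjoint batches, each consisting of one test observation and $n$ training sequences of length $n$. For $m\le n$, let $\hat a_{n,m}$ be the average over the batches of $2\max_{j\le m}p_n^j-1$, with the random numbers integrated out. Then $\hat a_{n,m}$ has mean $a_{n,m}$ and variance at most $1/n$, and it is increasing in $m$. Let $\hat\kappa_\ell$ be the point of $[0,1]$ nearest to
\begin{equation}\label{eq:estimator}
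  \min_{m\le n}\left(\hat a_{n,m}+4/\sqrt m\right).
\end{equation}

If $P\in\CCC$, Lemma~\ref{lem:replicas} shows that \eqref{eq:estimator} is at most $\kappa+4/\sqrt m+o_P(1)$ for each fixed $m$. If $P\in\VVV$, fix $m_0$. The finitely many terms with $m\le m_0$ are at least $\kappa-o_P(1)$. All the other terms are at least $\hat a_{n,m_0}\ge\kappa-4/\sqrt{m_0}-o_P(1)$. Since $m$ and $m_0$ are arbitrary, (b) follows.

\subsection*{From (b) to (c)}

As estimators are bounded, the conditions in (b) say that $\Expect(\hat\kappa_n-\kappa)^+\to0$ on $\CCC$ and $\Expect(\kappa-\hat\kappa_n)^+\to0$ on $\VVV$. By Jensen's inequality they survive averaging over all orderings of the data. So we may assume that the estimator is symmetric and use the system of Lemma~\ref{lem:CPS}.

Fix $P$. Call the fold that does not contain the test observation the \emph{pilot fold}. Write $\hat\kappa$, $\hat T$, $r$, and $b$ for the quantities computed from it, and write $\zeta$ for $\zeta_{n+1}$. These four quantities are jointly independent of $(x,y,\zeta)$. Given the bits $s_i$, the pilot fold is an IID sample from $P$, and its size is at least $n/4$ with probability tending to 1. Hence $\hat\kappa$ obeys the inequalities in (b), and Lemma~\ref{lem:ties} gives
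\begin{equation}\label{eq:pilot}
  \sup_{t\ge0}|\hat T(t)-T_n(t)|=o_P(1).
\end{equation}

For a probability measure $\mu$ on $\R$, let $K_\mu^b$ be the distribution function of $y^*+b\zeta^*$, where $y^*\sim\mu$ and $\zeta^*$ is an independent uniform random number. It is continuous because $b>0$.

\begin{lemma}\label{lem:close}
  For every $P$, $\sup_t\bigl|Q_n(t)-K^b_{P_{n,x}}(t+b\zeta)\bigr|=o_P(1)$.
\end{lemma}

\begin{proof}
  Let $N$ be the number of training observations in the group of the test observation. There are at most $2\sqrt n$ groups, so exchangeability gives $\Expect(1/(N+1))\le2\sqrt n/(n+1)$. Condition on the bits, the pilot fold, $(x,\zeta)$, and the indices of those $N$ observations. Their jittered responses are then IID with the continuous distribution function $K^b_{P_{n,x}}$. If $N\ge1$, the score $\alpha_{n+1}$ lies between the left limit and the value of their empirical distribution function at $t+b\zeta$. It remains to apply \eqref{eq:DKW} and Lemma~\ref{lem:CPS}.
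\end{proof}

\paragraph{Consistency.}
For all $t$,
\[
  F_{n,x}(t-b)\le K^b_{P_{n,x}}(t+b\zeta)\le F_{n,x}(t+b).
\]
Since $b\le\delta$, Lemma~\ref{lem:close} and \eqref{eq:Levy} give $\delta$-consistency for every $P$. They give consistency whenever $r=o_P(1)$. Let $P\in\CCC$ and $\rho\in(0,1)$. By \eqref{eq:T-limits} and \eqref{eq:pilot},
\[
  \hat T(\rho)+\rho\ge\kappa+\rho-o_P(1)\ge\hat\kappa+\rho-o_P(1).
\]
As $\hat T$ is increasing, \eqref{eq:r} shows that $r\le\rho+1/n$ with probability tending to 1. Thus $r=o_P(1)$.

\paragraph{Conditional validity.}
Let $P\in\VVV$. Now $r$ need not tend to 0, but \eqref{eq:r}, \eqref{eq:pilot}, and (b) give
\begin{equation}\label{eq:resolved}
  \Expect\bigl(\kappa-T_n(r)-r\bigr)^+\to0.
\end{equation}
Fix $0<\rho<\min(\delta^2,1)$ and put $\beta:=\delta\sqrt\rho$, so that $\rho<\beta$. Let $u$ be the ideal p-value \eqref{eq:ideal}, and define
\[
  u_n:=
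  \begin{cases}
    K^b_{P_x}(y+b\zeta)&\text{if }r>\rho\\
    u&\text{if }r\le\rho,
  \end{cases}
  \qquad
  \tilde p_n:=K^b_{P_{n,x}}(y+b\zeta).
\]
Let $\GGG_n$ be generated by $\FFF_n$ and the bit of the test observation. Then $r$ and $b$ are $\GGG_n$-measurable. Given $\GGG_n$, the variables $y$ and $\zeta$ are independent, with $y\sim P_x$ and $\zeta$ uniform. So in both cases $u_n$ is exactly uniform given $\GGG_n$. Lemma~\ref{lem:close} gives $\Expect|p_n-\tilde p_n|\to0$, and we now compare $\tilde p_n$ with $u_n$.

Suppose $r>\rho$, so that $b>\beta$. Then $K^b_\mu(t)$ is the $\mu$-integral of a $[0,1]$-valued function with Lipschitz constant at most $1/\beta$. Weak convergence is uniform over such functions, and so \eqref{eq:Levy} gives
\begin{equation}\label{eq:wide}
  \Expect\bigl(|\tilde p_n-u_n|\,1_{\{r>\rho\}}\bigr)\to0.
\end{equation}

Suppose $r\le\rho$, so that $r\le b\le\beta$. Put
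\[
  w:=P_x(\{y\}),\qquad w_n:=P_{n,x}([y-r,y+r]).
\]
A response below $y-\beta$ stays below $y+b\zeta$ after jittering, and a response above $y+\beta$ stays above it. A response within $r$ of $y$ ends up below $y+b\zeta$ with probability within $r/b$ of $\zeta$. Therefore
\begin{align*}
  \tilde p_n&\ge P_{n,x}((-\infty,y-\beta))+\zeta w_n-r/b,\\
  1-\tilde p_n&\ge P_{n,x}((y+\beta,\infty))+(1-\zeta)w_n-r/b.
\end{align*}
Comparing with \eqref{eq:ideal} and using $r/b\le\sqrt\rho/\delta$, we obtain
\begin{align}
  |\tilde p_n-u|
  \le{}&\bigl(F_x(y-)-P_{n,x}((-\infty,y-\beta))\bigr)^+\notag\\
  &+\bigl(1-F_x(y)-P_{n,x}((y+\beta,\infty))\bigr)^+\notag\\
  &+(w-w_n)^++\sqrt\rho/\delta.
  \label{eq:narrow}
\end{align}
By \eqref{eq:Levy}, the portmanteau theorem for open sets, and Fatou's lemma, the expectation of the sum of the first two terms has upper limit at most $\omega(\beta)$.

For the third term, write $(w-w_n)^+=(w-w_n)+(w_n-w)^+$. Since $r$ is independent of $(x,y)$, \eqref{eq:resolved} gives
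\[
  \Expect\bigl((w-w_n)1_{\{r\le\rho\}}\bigr)
  =\Expect\bigl((\kappa-T_n(r))1_{\{r\le\rho\}}\bigr)
  \le\rho+o(1).
\]
On $\{r\le\rho\}$ we also have $(w_n-w)^+\le\bigl(P_{n,x}([y-\beta,y+\beta])-w\bigr)^+$. By the portmanteau theorem for closed sets, the expectation of the right-hand side has upper limit at most $\omega(\beta)$. This is why one number suffices: no atom can receive much more than its share of near-ties, so the right total forces almost every atom to receive its share.

Adding up these bounds and \eqref{eq:wide}, we get
\[
  \limsup_n\Expect|p_n-u_n|\le e(\rho):=2\omega(\delta\sqrt\rho)+\rho+\sqrt\rho/\delta.
\]
Since $u_n$ is uniform given $\GGG_n$, for each $\eta>0$ we have
\[
  \sup_\epsilon\left|\Prob(p_n\le\epsilon\mid\FFF_n)-\epsilon\right|
  \le\eta+\Prob(|p_n-u_n|>\eta\mid\FFF_n).
\]
By Markov's inequality, the expectation of the left-hand side has upper limit at most $\eta+e(\rho)/\eta$. The left-hand side depends on neither $\rho$ nor $\eta$. Letting $\rho\to0$ and then $\eta\to0$ proves strong conditional validity, and with it the theorem.

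\section{Conclusion}
\label{sec:conclusion}

Universal consistency is compatible with exact unconditional validity, but not with conditional validity, even in the limit. The only obstacle is the tie probability: whenever it can be estimated, a conformal predictive system achieves both goals. Some questions remain open.
\begin{itemize}
\item
  Theorem~\ref{thm:main} treats all significance levels at once. What is the necessary and sufficient condition for a single level?
\item
  What replaces the tie probability for multivariate responses and prediction sets of the smallest volume?
\item
  How does the rate at which $\kappa$ can be estimated limit the joint rates of consistency and conditional validity?
\end{itemize}

\end{document}
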